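# Limits of moment identification for generalized linear models with unmeasured confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confounder adjustment in genomic studies usually starts from a covariance matrix. For Gaussian responses, two moments identify the direct effects and the latent loading space as the number of responses grows. Du, Wasserman and Roeder (2023) state that the same holds for generalized linear models. This paper determines how much of that extension is possible. We consider Poisson, binomial and negative binomial responses with canonical links, a binary covariate, sparse effects, and a known number of bounded confounders. Under the conditions of their statement, no fixed number of moments suffices, even after the counts are transformed. If the intercepts and loadings also fill an open set around zero loading, three moments always suffice and two do not. In that setting we find, in every dimension, all confounder distributions under which two moments can fail. For Poisson responses, these are the distributions in which one affine coordinate is binomial given the others, with a constant success probability and an affine number of trials. For the other two families, they are the distributions with at least two atoms whose indicators are affine functions.

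## 1 Introduction

Differential expression studies compare thousands of genes between cases and controls, and unrecorded variables such as batch can distort every comparison. The standard remedy uses the fact that these variables act on many genes at once. In a linear model, the residual covariance matrix reveals the column space of the latent loadings, and sparsity then separates direct effects from confounding (Leek and Storey, 2008; Wang et al., 2017; Bing et al., 2022, 2023). Only the first two moments of the data are needed.

Sequencing produces counts, and Du, Wasserman and Roeder (2023), henceforth DWR, carry this program over to generalized linear models. Their identification proposition (their Section 2.1) concludes that two moments still identify the loading space and the direct effects asymptotically. Its proof recovers the natural parameter by applying the link function to the mean response. That step needs the mean conditional on the confounders, whereas observed moments average over them. It therefore remains to be decided how many moments are needed.

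Earlier work on nonlinear latent variable models mostly uses the whole distribution of the responses. Identification with a growing number of responses is studied by Douglas (2001), Chen et al. (2020), He (2023) and Ouyang et al. (2024). With a fixed number of discrete responses, a change of parameters can often be offset by a change of the latent distribution (Johnson, 2004; Chamberlain, 2010; Cui and Xu, 2026). Three conditionally independent views are known to identify many latent structures (Kruskal, 1977; Hu and Schennach, 2008; Allman et al., 2009). We are not aware of a result that says when two moments suffice under a nonlinear link and an unrestricted latent distribution.

We answer the question for the count families listed by DWR, with a binary covariate, sparse effects, and a known number of bounded confounders.

1. Under the conditions of DWR, no fixed number of moments determines even whether an effect is zero (Theorem 1).
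2. If the intercepts and loadings are spread over an open set around zero loading, the number of moments needed is exactly three (Proposition 2 and Theorem 3).
3. Under the same condition, we characterize the confounder distributions for which two moments can fail (Theorem 4). This is our main result.

The exceptional distributions depend on the link. They exclude every bounded distribution with a density, but they include a categorical batch variable. For one possibly unbounded confounder and Poisson responses, the corresponding functional equation singles out the six families of Morris (1982), among them the normal (Proposition 6).

Theorem 1 adapts the perturbation argument of the fixed-dimension literature, and Theorem 3 is in the tradition of three-view results. For Theorem 4, we show that two models with equal second moments are related by an isometry of function spaces. This isometry produces a finite-dimensional space of operators, and we apply the root decomposition of Lie theory to it. Each nonzero root forces a binomial distribution. The roots are analogous to those in Demazure's (1970) description of the symmetries of toric varieties.

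**Organization and Notation.** Section 2 sets up the model, Section 3 gives the lower bounds, and Section 4 gives the identification results. Proofs are in the appendix. We write $\mathcal P_\Gamma$ for the orthogonal projection onto the column space of $\Gamma$, $\lambda_r$ for the $r$th largest eigenvalue, and $\|\cdot\|_{\rm op}$ for the operator norm. A tilde marks the quantities of a second model.

## 2 Modeling and moments

### 2.1 Generalized linear model with hidden confounders

Let $x\in\{0,1\}$ be the covariate and $z\in\mathbb R^r$ the unmeasured confounder. Given $(x,z)$, the responses $y_1,y_2,\dots$ are independent members of an exponential family with natural parameters
$$\theta_j=a_j+b_jx+\gamma_j^\top z .$$
The family is Poisson, binomial with $n_0\ge1$ trials, or negative binomial with known size $\phi$. Write $\mu(\theta)$ for the mean and $g=\mu^{-1}$ for the link. In all three cases the variance at mean $h$ is
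$$V(h)=1/g'(h)=h(1+\kappa h),$$
with $\kappa=0$, $-1/n_0$ and $1/\phi$, respectively. Let $\pi(z)=\mathbb P(x=1\mid z)$, and let $\Gamma\in\mathbb R^{p\times r}$ have rows $\gamma_1,\dots,\gamma_p$.

We call a model *$C$-bounded* if $\|z\|$, $|a_j|$, $|b_j|$, $\|\gamma_j\|$ and $|\theta_j|$ are at most $C$ almost surely. For the negative binomial family we also require $\theta_j\le-1/C$.

**Assumption 1** (Model parameters). The model is $C$-bounded for some $C$, and $\sum_{j\le p}|b_j|=o(p)$.

**Assumption 2** (Latent vectors). The covariance matrix of $(x,z)$ is nonsingular, and $\liminf_p\lambda_r(\Gamma^\top\Gamma/p)>0$.

These assumptions give the identification conditions of DWR for the effect vector, with factor strength of order $p$. The dependence between $x$ and $z$ is otherwise arbitrary. We do not require sparse intercepts.

### 2.2 Identification from moments

A *rival sequence* consists of one model for each $p$, with $p$ responses from the same family and $r$ confounders. The rivals must be $C'$-bounded for a common $C'$ and satisfy $\sum_{j\le p}|\tilde b_j|=o(p)$. Nothing else is assumed about them.

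Let $\Delta_m$ be the largest absolute difference between the true model and the rival over all moments of $(x,y_1,\dots,y_p)$ of total degree at most $m$.

**Definition 1.** A model is *identified from $m$ moments* if every rival sequence with $\Delta_m\to0$ satisfies
$$\max_{j\le p}|\tilde b_j-b_j|\to0\qquad\text{and}\qquad\|\mathcal P_{\tilde\Gamma}-\mathcal P_\Gamma\|_{\rm op}\to0. \tag{1}$$

The positive results thus tolerate small errors in the moments. The negative results use a single rival whose moments agree exactly for every $p$.

## 3 Lower bounds

### 3.1 Any fixed number of moments

Counts are often transformed before factor analysis, for example by $y\mapsto\log(1+y)$. Our first result allows for this.

**Theorem 1** (No fixed number of moments suffices). *Fix one of the three families, an integer $m$, and a finite set $\mathcal T$ of functions of polynomial growth. There are $\epsilon>0$ and two models with $r=1$ and zero intercepts, both satisfying Assumptions 1 and 2, such that:*

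1. *$x$ has the same distribution in both models. Given either value of $x$, all joint moments of degree at most $m$ of $\{T(y_j):T\in\mathcal T,\ j\ge1\}$ agree.*
2. *All effects vanish in the first model. In the second, $\tilde b_1=\epsilon$ and the other effects vanish.*
3. *$\lim_p\|\mathcal P_{\tilde\Gamma}-\mathcal P_\Gamma\|_{\rm op}>0$.*

The constant $\epsilon$ depends on the family, $m$ and $\mathcal T$, but not on $p$. Since the intercepts vanish, both models satisfy the conditions of DWR's proposition for every column of the coefficient matrix. Its two-moment conclusion, read as a statement about observed moments, therefore fails in each of these families. This does not affect the algebraic part of that proposition. Nor does it apply to DWR's estimator, which uses the full likelihood.

For binomial responses, $\mathcal T$ may contain all indicators. Then $x$ and any $m$ responses have the same joint distribution in the two models.

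### 3.2 Two moments with spread loadings

The loadings in Theorem 1 take only three values. The next condition rules out such designs.

**Assumption 3** (Spread). The empirical distribution of $(a_j,\gamma_j)_{j\le p}$ converges weakly to a distribution $Q$ whose support contains a neighborhood of some point $(a_0,0)$.

This holds almost surely when the parameters are drawn independently from a density that is positive near $(a_0,0)$. It does not rescue two moments.

**Proposition 2** (Three batches). *In each of the three families, there are a model with $r=2$ satisfying Assumptions 1–3 and a fixed rival such that $\Delta_2=0$ for every $p$ and $\tilde b_1\ne b_1$.*

In the construction, $z$ is the dummy coding of three batches and only gene 1 has an effect. A Poisson instance is shown below.

| | Batch probabilities | Case fractions | Mean of $y_1$ in batch 2 (control, case) | $e^{b_1}$ |
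|---|---|---|---|---|
| Model | $1/8,\ 1/2,\ 3/8$ | $0,\ 1/4,\ 1$ | $3/4,\ 7/4$ | $7/3$ |
| Rival | $3/8,\ 1/2,\ 1/8$ | $0,\ 3/4,\ 1$ | $1/4,\ 5/4$ | $5$ |

Gene 1 has mean one in the other two batches. If the bound $C'$ is allowed to be large, a fold change below 3 can be confused with an arbitrarily large one.

## 4 Identification

### 4.1 Three moments

**Theorem 3** (Three moments suffice). *Every model satisfying Assumptions 1–3 is identified from three moments.*

By Proposition 2, the number three cannot be lowered. By Theorem 1, Assumption 3 cannot be dropped in exchange for more moments.

### 4.2 When two moments suffice

The failure in Proposition 2 comes from a special feature of the distribution of $z$.

**Definition 2.** The distribution of $z$ has a *binomial direction* if, after an invertible affine change of coordinates, $z=(N,z')\in\mathbb R\times\mathbb R^{r-1}$ and
$$N\mid z'\sim{\rm Binomial}(N_+(z'),q).$$
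Here $q\in(0,1)$ is a constant, and $N_+$ is an affine function that is almost surely a nonnegative integer. An atom $z_0$ is *free* if $\mathbb 1\{z=z_0\}$ equals an affine function of $z$ almost surely.

For Poisson responses, we call the distribution of $z$ *exceptional* if it has a binomial direction. For binomial and negative binomial responses, we call it exceptional if it has at least two free atoms.

**Theorem 4** (Classification). *Suppose Assumptions 1–3 hold.*

*(a) If the distribution of $z$ is not exceptional, the model is identified from two moments.*

*(b) Suppose it is exceptional, all $b_j$ vanish, and $\pi$ is bounded away from 0 and 1. Then there is a fixed rival with $\Delta_2=0$ for every $p$ and $\liminf_p\|\mathcal P_{\tilde\Gamma}-\mathcal P_\Gamma\|_{\rm op}>0$.*

Thus two moments identify every model built on a given confounder distribution, subject to Assumptions 1–3, if and only if that distribution is not exceptional. The table lists some cases.

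| Distribution of $z$ | Exceptional for Poisson | Exceptional for binomial and negative binomial |
|---|---|---|
| Any bounded distribution with a density | no | no |
| One dummy-coded categorical variable | yes | yes |
| A binary variable and an independent continuous one | yes | no |
| Two independent binary variables | yes | no |
| Two dependent binary variables, all four cells positive | no | no |

**Remark 1** (Log link). Theorems 3 and 4 hold for negative binomial responses with the log link, with the Poisson meaning of "exceptional." The positive parts use only moments with distinct response indices, and these depend only on the conditional means. The negative part preserves the first two moments of the conditional means, and hence the variances of the responses.

Some information about the effects survives even in the exceptional cases.

**Proposition 5** (Signs and within-group covariances). *Suppose Assumptions 1–3 hold, $x$ is not a function of $z$, and $\Delta_2\to0$.*

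*(a) For every $\epsilon>0$ and all large $p$, the effects $b_j$ and $\tilde b_j$ have the same sign whenever $\max(|b_j|,|\tilde b_j|)\ge\epsilon$.*

*(b) If the differences in the moments $\mathbb E[xy_jy_k]$ also tend to zero uniformly, then $\max_{j\le p}|\tilde b_j-b_j|\to0$.*

Under these conditions, computing covariances separately for cases and controls is enough to recover the effects.

### 4.3 An unbounded confounder

In this subsection, $r=1$ and $z$ is any nondegenerate variable whose cumulant generating function $K$ is finite near zero. For two Poisson responses with zero effects and loadings $s$ and $t$,
$$\log\frac{\mathbb E[y_jy_k]}{\mathbb E[y_j]\,\mathbb E[y_k]}=c_z(s,t):=K(s+t)-K(s)-K(t).$$
The intercepts can always be adjusted to match the means. So loadings $s$ are confused with loadings $\varphi(s)$ exactly when
$$c_z(s,t)=c_{\tilde z}(\varphi(s),\varphi(t)). \tag{2}$$
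By a solution we mean a variable $\tilde z$ and a map $\varphi$, defined on an open interval around zero, that satisfy (2). We require $\tilde K$ to be finite on an open interval containing $0$ and the range of $2\varphi$.

**Proposition 6** (Morris families). *Equation (2) has a solution with nonlinear $\varphi$ if and only if $z$ is an affine image of a normal, Poisson, binomial, negative binomial, gamma or Meixner (generalized hyperbolic secant) variable.*

For example, a standard normal confounder with loadings $s$ gives the same two moments as a Poisson(1) confounder with loadings $\log(1+s)$.

### 4.4 Estimation

Definition 1 yields consistent estimators. Suppose $r$, $C$ and a bound $\sum_{j\le p}|b_j|\le s_p=o(p)$ are known. Given $n$ independent samples, choose a model obeying these bounds that minimizes, to within $1/n$, the largest discrepancy from the sample moments of degree at most $m$.

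**Corollary 7** (Consistency). *Suppose Assumptions 1–3 hold, $p\to\infty$, and $p$ is at most polynomial in $n$. For $m=3$, the fitted model satisfies (1) almost surely. The same is true for $m=2$ if the distribution of $z$ is not exceptional.*

## 5 Discussion

Identification from two moments does not carry over from linear models to count models under the usual conditions. With bounded confounders and spread loadings, three moments are enough, and two are enough outside an explicit class of confounder distributions.

Several questions remain. Corollary 7 gives neither a rate nor an efficient algorithm. We have treated a binary covariate and a known $r$. When the confounder distribution is exceptional, nonzero effects or a lack of overlap may supply extra information, and we have not characterized which individual models are then identified. The classification for unbounded confounders with $r\ge2$ is also open.

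# Appendix

| Appendix | Content |
|---|---|
| A | Proofs of Theorem 1 and Proposition 2 |
| B | Proofs of Theorem 3 and Proposition 5, with Lemmas B.1 and B.2 |
| C | Proof of Theorem 4, with Lemmas C.1–C.3 |
| D | Proofs of Proposition 6 and Corollary 7 |

## A Lower bounds

### A.1 Proof of Theorem 1

In the first model, let $x\sim{\rm Bernoulli}(1/2)$, and let $z$ be independent of $x$ and uniform on $[-2,-1]$. Set $\gamma_1=\sqrt3$, $\gamma_j=1$ for even $j$, and $\gamma_j=\sqrt2$ for odd $j\ge3$. In the second model, replace $\sqrt2$ by $\sqrt2+\epsilon$ and set $\tilde b_1=\epsilon$. It remains to choose the distribution of $\tilde z$ given $x$.

**Part (1) A finite-dimensional space.** Let $\tau$ have polynomial growth and put $u=e^\theta$. Then
$$\mathbb E_\theta[\tau(y)]=E_\tau(u):=\frac{\sum_y\tau(y)w_yu^y}{\sum_yw_yu^y},$$
where $w_y$ is the base measure of the family. The denominator is $e^u$, $(1+u)^{n_0}$ or $(1-u)^{-\phi}$, so $E_\tau$ is holomorphic on the unit disc.

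Let $\mathcal F$ be the span of all products of at most $m$ factors $E_\tau(u_i)$, where $i\in\{1,2,3\}$ and each $\tau$ is a product of at most $m$ members of $\mathcal T$. This is a finite-dimensional space of holomorphic functions on the unit polydisc, and it contains the constants. Each moment in the theorem is the conditional expectation, given $x$, of a member of $\mathcal F$ evaluated at
$$u_{\epsilon,x}(z)=\big(e^{\sqrt3z+\epsilon x},\ e^z,\ e^{(\sqrt2+\epsilon)z}\big).$$
The first model corresponds to $\epsilon=0$.

**Part (2) Linear independence.** Suppose $F=\sum_kc_ku^k\in\mathcal F$ vanishes at $u_{0,x}(z)$ for $z\in[-2,-1]$. By analyticity it vanishes for all $z<0$. The exponents $\sqrt3k_1+k_2+\sqrt2k_3$ are distinct and form a discrete set. If $F\ne0$, divide by the nonzero term with the smallest exponent and let $z\to-\infty$. The limit is one, a contradiction.

**Part (3) Matching the moments.** Let $f_\epsilon(z)$ be a basis of $\mathcal F$ evaluated at $u_{\epsilon,x}(z)$, and take all integrals over $[-2,-1]$. By Part (2), the matrix $\int f_\epsilon f_\epsilon^\top$ is invertible for small $\epsilon$. Given $x$, let $\tilde z$ have density $1+c^\top f_\epsilon$, where
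$$c=\Big(\int f_\epsilon f_\epsilon^\top\Big)^{-1}\int(f_0-f_\epsilon).$$
Then $\int f_\epsilon(1+c^\top f_\epsilon)=\int f_0$. So the moments agree and the total mass is one. Since $c\to0$ as $\epsilon\to0$, the density lies in $[1/2,3/2]$ for small $\epsilon$. Both models then satisfy Assumptions 1 and 2.

The angle between the two loading vectors tends to the angle between $(1,\sqrt2)$ and $(1,\sqrt2+\epsilon)$, which is positive. ∎

### A.2 Proof of Proposition 2

Use the batch probabilities and case fractions in the table. In both models $\mathbb E[\pi]=1/2$ and $\mathbb E[\pi^2]=13/32$. Hence there is a linear isometry $U$ between the two spaces of functions of the batch with $U1=1$ and $U\pi=\tilde\pi$. The variable $x-\pi$ is orthogonal to these functions and has second moment $3/32$ in both models. So $U$ extends isometrically by $U(x-\pi)=\tilde x-\tilde\pi$, and then $Ux=\tilde x$.

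The pair $(x,z)$ has four affinely independent support points. Every function of $(x,z)$ with values in the range of $\mu$ is therefore the mean of a response in the model.

Fix $h$ with $g''(h)\ne0$, and give response 1 the mean $\mu_1=h+\delta(x-\pi)$. For $j\ge2$, let $b_j=0$ and let $(a_j,\gamma_j)$ be equidistributed in a small ball around $(g(h),0)$. Give the rival the means $U\mu_j$, where $\mu_j=\mu(\theta_j)$. For small $\delta$ and a small ball, these are close to $h$.

All first and second moments are linear combinations of inner products among $1$, $x$ and the $\mu_j$. This includes $\mathbb E[y_j^2]=\mathbb E[\mu_j+(1+\kappa)\mu_j^2]$. Hence $\Delta_2=0$. Reading off the effects in batch 2 gives
$$b_1=g(h+\tfrac34\delta)-g(h-\tfrac14\delta),\qquad\tilde b_1=g(h+\tfrac14\delta)-g(h-\tfrac34\delta).$$
Their difference is $g''(h)\delta^2/2+O(\delta^3)$, which is nonzero for small $\delta\neq0$.

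For Poisson responses with $h=1$, every $\delta\in(0,4/3)$ is allowed. The table uses $\delta=1$. As $\delta\uparrow4/3$, we have $e^{b_1}\uparrow3$ and $e^{\tilde b_1}\to\infty$. ∎

## B The isometry between two models

### B.1 Preparatory definitions

Suppose Assumptions 1–3 hold and $\Delta_2\to0$. It suffices to prove each conclusion along a further subsequence of any given subsequence. By boundedness, we may therefore assume that:

- the rival covariate and confounder converge in distribution to a pair $(\tilde x,\tilde z)$;
- the empirical distribution of $(a_j,b_j,\gamma_j,\tilde a_j,\tilde b_j,\tilde\gamma_j)_{j\le p}$ converges weakly.

By sparsity, the second limit is concentrated on $b=\tilde b=0$.

Let $H$ and $\tilde H$ be the real Hilbert spaces of square-integrable functions of $z$ and $\tilde z$. Let $\mathcal A$ and $\tilde{\mathcal A}$ be their subspaces of affine functions, and let $\Pi$ and $\tilde\Pi$ project onto the orthogonal complements. Then $\dim\tilde{\mathcal A}\le\dim\mathcal A=r+1$. On these subspaces the $L^2$ and $L^\infty$ norms are equivalent.

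A *limit pair* is a pair $\theta=a+bx+\gamma^\top z$, $\tilde\theta=\tilde a+\tilde b\tilde x+\tilde\gamma^\top\tilde z$ whose coefficients are a subsequential limit of those of responses $j_p\le p$. It is a *bulk pair* if the coefficients lie in the support of the limiting empirical distribution. Bulk pairs lie in $\mathcal A\times\tilde{\mathcal A}$. By Assumption 3 and compactness, every $\ell\in\mathcal A$ near the constant $a_0$ belongs to a bulk pair $(\ell,\tilde\ell)$.

Each neighborhood of a bulk pair contains order $p$ responses. So a bulk pair can be approached by indices that avoid any finitely many given index sequences. For distinct indices, moments of the responses equal moments of their conditional means. Passing to the limit gives, for every bulk pair $(\ell,\tilde\ell)$ and limit pair $(\theta,\tilde\theta)$,
$$\mathbb E[\mu(\theta)]=\mathbb E[\mu(\tilde\theta)],\quad\mathbb E[x\mu(\theta)]=\mathbb E[\tilde x\mu(\tilde\theta)],\quad\mathbb E[\mu(\ell)\mu(\theta)]=\mathbb E[\mu(\tilde\ell)\mu(\tilde\theta)]. \tag{3}$$

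Lemma B.1 turns (3) into an isometry $U:H\to\tilde H$. We call $U$ *multiplicative* if $U(vf)=Uv\cdot Uf$ for all $v\in\mathcal A$ and $f\in H$.

### B.2 Proof of Theorem 3

If $\Delta_3\to0$, the argument for (3) also matches products of three bulk means. By Lemma B.1, the bulk means span dense subspaces of $H$ and $\tilde H$. Hence
$$U(\mu(\ell)f)=\mu(\Phi(\ell))\,Uf$$
for all $f\in H$ and all $\ell$ near $a_0$. Differentiating at $\ell=a_0$ in direction $v$ gives $U(vf)=d\Phi(v)\,Uf$. The case $f=1$ shows that $d\Phi(v)=Uv$. So $U$ is multiplicative, and Lemma B.2 applies. ∎

### B.3 Proof of Proposition 5

Consider a limit pair with $\theta=\ell+bx$. By (3) and Lemma B.1, the quantity
$$\mathbb E[(x-\pi)\mu(\theta)]=\mathbb E\big[\pi(1-\pi)\{\mu(\ell+b)-\mu(\ell)\}\big]$$
is the same in both models. So is $\mathbb E[\pi(1-\pi)]$, which is positive. Thus $b$ and $\tilde b$ have the same sign, or both vanish, in every limit pair. This proves (a).

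For (b), put $f_1=\mathbb E[x\mu(\theta)\mid z]$ and $f_0=\mathbb E[(1-x)\mu(\theta)\mid z]$. The additional moments give $Uf_i=\tilde f_i$. Since $\mu/(1+\kappa\mu)$ is proportional to $e^\theta$, we have an identity of Mantel–Haenszel type:
$$\langle f_1,\,1-\pi+\kappa f_0\rangle=e^b\,\langle f_0,\,\pi+\kappa f_1\rangle .$$
Both inner products are positive and are preserved by $U$. Hence $\tilde b=b$ in every limit pair. ∎

### B.4 Technical lemmas

**Lemma B.1** (Isometry). *There are a linear isometry $U$ of $H$ onto $\tilde H$ and an analytic diffeomorphism $\Phi$ between neighborhoods of $a_0$ in $\mathcal A$ and $\tilde{\mathcal A}$ such that*
$$U1=1,\qquad U\mathcal A=\tilde{\mathcal A},\qquad U\mu(\ell)=\mu(\Phi(\ell)),\qquad U\pi=\tilde\pi .$$
*The functions $\mu(\ell)$ with $\ell$ near $a_0$ span a dense subspace of $H$. For every limit pair, $U\,\mathbb E[\mu(\theta)\mid z]=\mathbb E[\mu(\tilde\theta)\mid\tilde z]$.*

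*Proof.* Suppose $f$ is orthogonal to $\mu(a+\gamma^\top z)$ for all $(a,\gamma)$ near $(a_0,0)$. Differentiating at zero loading gives $\mu^{(k)}(a)\,\mathbb E[f\,(\gamma^\top z)^k]=0$ for all $k$ and $\gamma$. Since $\mu$ is analytic and not a polynomial, $f$ is orthogonal to all polynomials. As $z$ is bounded, $f=0$. The same argument applies in $\tilde H$.

By (3), the map $\mu(\ell)\mapsto\mu(\tilde\ell)$ on bulk pairs extends to a linear isometry $U:H\to\tilde H$. If $\ell=a_0$, then $\mu(\tilde\ell)$ has mean $\mu(a_0)>0$ and variance zero. Hence $U1=1$.

The function $\mu$ is bi-Lipschitz on compact subintervals of its domain. So a bulk pair $(a_0+v,a_0+\tilde v)$ satisfies $\|\tilde v\|=O(\|v\|)$, and Taylor expansion gives $Uv=\tilde v+O(\|v\|^2)$. Rescaling $v$ towards zero shows that $U\mathcal A\subseteq\tilde{\mathcal A}$. Comparing dimensions gives equality. In particular, $\tilde z$ has a nonsingular covariance matrix.

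The maps $\ell\mapsto(I-\Pi)\mu(\ell)$ and $\tilde\ell\mapsto(I-\tilde\Pi)\mu(\tilde\ell)$ are analytic, with derivative $\mu'(a_0)I$ at $a_0$. On bulk pairs, $U$ takes the value of the first to the value of the second. By the inverse function theorem, $\Phi:\ell\mapsto\tilde\ell$ is an analytic local diffeomorphism fixing $a_0$. The density statement in $\tilde H$ now shows that $U$ is onto. The remaining two identities follow from (3) by taking inner products with bulk means. ∎

**Lemma B.2** (Multiplicative isometries). *If $U$ is multiplicative, then (1) holds along the subsequence.*

*Proof.* Put $\zeta=(Uz_1,\dots,Uz_r)^\top$. Then $\zeta=R\tilde z+c$ with $R$ invertible. Multiplicativity gives $Uf=f(\zeta)$ for polynomials $f$. So the bounded vectors $\zeta$ and $z$ have the same moments, and hence the same distribution. It follows that $Uf=f(\zeta)$ for all $f\in H$. Since $\tilde\pi=U\pi$ and the covariate is binary, $(\tilde x,\zeta)$ is distributed as $(x,z)$. We identify these two pairs.

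For any limit pair, $\mu(\theta)-\mu(\tilde\theta)$ is now orthogonal to $1$, $x$ and $z$, by (3) and Lemma B.1. Therefore
$$\mathbb E\big[(\mu(\theta)-\mu(\tilde\theta))(\theta-\tilde\theta)\big]=0.$$
Since $\mu$ is strictly increasing, $\theta=\tilde\theta$. Assumption 2 gives $\tilde b=b$ and $\tilde\gamma=R^\top\gamma$.

This holds for every limit pair, so $\max_j|\tilde b_j-b_j|\to0$ and $\|\tilde\Gamma-\Gamma R\|_{\rm op}=o(\sqrt p)$. The smallest singular value of $\Gamma R$ has order $\sqrt p$, which gives the convergence of the projections. ∎

## C Classification of the exceptional distributions

### C.1 Preparatory definitions

We keep the setting of Appendix B. For $v\in\mathcal A$, let $M_v$ be multiplication by $v$ on $H$, and define
$$\tilde M_vf=U^{-1}(Uv\cdot Uf),\qquad D_v=\tilde M_v-M_v .$$
These operators are bounded and self-adjoint, and $D_v1=0$. The isometry $U$ is multiplicative exactly when every $D_v$ vanishes.

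Let $\mathfrak g$ be the space of bounded operators $X$ on $H$ such that
$$e^{-\ell}Xe^\ell\in\mathcal A\quad\text{and}\quad e^{-\ell}X^*e^\ell\in\mathcal A\qquad\text{for all }\ell\in\mathcal A.$$
It contains every $M_v$. For $\alpha\in\mathbb R^r$ and $v\in\mathcal A$, write $\alpha(v)=v(z+\alpha)-v(z)$, which is a constant. Define
$$\mathfrak g_\alpha=\{X\in\mathfrak g:\ XM_v-M_vX=\alpha(v)X\text{ for all }v\in\mathcal A\}.$$
A *root* is a vector $\alpha\ne0$ with $\mathfrak g_\alpha\ne\{0\}$.

### C.2 Proof of Theorem 4(a)

By Lemma B.2, it suffices to show that the distribution of $z$ is exceptional if some $D_v$ is nonzero. Lemma C.1 gives $D_v\in\mathfrak g$.

**Part (1) Poisson responses.** If there is no root, Lemma C.2 shows that each $D_v$ is a multiplication operator. Then $D_v1=0$ forces $D_v=0$. So a root exists, and Lemma C.3 gives a binomial direction.

In the remaining parts, $\kappa\ne0$, and $\equiv$ denotes equality modulo $\mathcal A$.

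**Part (2) Two identities.** Let $D\in\mathfrak g$ satisfy $D1=0$. The function $s\mapsto e^{-sv}De^{sv}$ takes values in $\mathcal A$ and vanishes at zero. Its first two Taylor coefficients give $Dv\in\mathcal A$ and $D(v^2)\equiv2v\,Dv$. By polarization,
$$D\mathcal A\subseteq\mathcal A,\qquad D(uv)\equiv u\,Dv+v\,Du\qquad(u,v\in\mathcal A). \tag{4}$$
Next, $\tilde M_v^21=v^2+D_vv$, so (4) gives $\tilde M_v^31\equiv v^3+3v\,D_vv$. Lemma C.1 states that $\tilde M_v^31\equiv v^3$. Therefore
$$v\,D_vv\in\mathcal A\qquad(v\in\mathcal A). \tag{5}$$

**Part (3) A function that multiplies $\mathcal A$ into itself.** The form
$$S(u,v,w)=\langle D_uv,w\rangle=\mathbb E[Uu\,Uv\,Uw]-\mathbb E[uvw]$$
on $\mathcal A$ is symmetric. In particular $D_uv=D_vu$. If $S$ were zero, every $D_u$ would vanish on $\mathcal A$, and hence on $H$ by Lemma C.2. So $S\neq0$.

Let $w$ maximize $S(u,u,u)$ on the unit sphere of $\mathcal A$, with maximum $c>0$, and put $D=D_w$. The first-order condition is $Dw=cw$. The second-order condition is that the eigenvalues of $D$ on $\mathcal A\cap w^\perp$ are at most $c/2$.

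We claim that $w\mathcal A\subseteq\mathcal A$. Applying (5) to $w$ gives $w^2\in\mathcal A$. Now let $v\in\mathcal A\cap w^\perp$ be a unit eigenvector of $D$ with eigenvalue $\sigma$.

- Suppose $\sigma=0$. Apply (5) to $w+sv$. The coefficient of $s$ is $v\,Dw+2w\,Dv=c\,wv$, so $wv\in\mathcal A$.
- Suppose $\sigma\ne0$. Since $\langle D_vv,w\rangle=\sigma$, we can write $D_vv=\sigma w+\sum_iu_i$, where the $u_i$ are eigenvectors of $D$ with eigenvalues $\sigma_i\le c/2$. By (5), $\sigma\,wv+\sum_iu_iv\equiv0$. By (4), $D$ acts on $H/\mathcal A$, multiplying $wv$ by $c+\sigma$ and $u_iv$ by $\sigma_i+\sigma$. The first multiplier differs from all the others, so $wv\equiv0$.

These eigenvectors and $w$ span $\mathcal A$, which proves the claim.

**Part (4) Two free atoms.** We have $DM_w1=cw\ne0$ and $M_wD1=0$. So $D$ does not commute with $M_w$, and Lemma C.2 gives a root $\alpha$ with $\alpha(w)\ne0$.

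Take the coordinates $(N,z')$ of Lemma C.3 for this root. For fixed $z'$, the function $w^2$ is quadratic in $N$ with nonzero leading coefficient. It is also almost surely affine. Hence $N$ takes at most two values given $z'$, that is, $N_+\le1$ almost surely. The affine functions $N$ and $N_+-N$ are therefore indicators of disjoint events. Both events have positive probability, because $N$ is not constant.

Let $v$ be an affine function of $z'$. By Part (3), $wv$ is almost surely equal to an affine function. Its increment from $(0,z')$ to $(1,z')$ is therefore the same for almost all $z'$ with $N_+(z')=1$. This increment is $\alpha(w)v(z')$. Thus $z'$ is almost surely constant on $\{N_+=1\}$. The events $\{N=1\}$ and $\{N_+-N=1\}$ are then two free atoms. ∎

### C.3 Proof of Theorem 4(b)

Two free atoms $z_0,z_1$ give a binomial direction. To see this, take $N=\mathbb 1\{z=z_1\}$ and $N_+=\mathbb 1\{z\in\{z_0,z_1\}\}$, and let $z'$ be coordinates of $z$ modulo $z_1-z_0$. In all three families we may therefore write $z=(N,z')$ as in Definition 2. The change of coordinates preserves Assumptions 1–3 and $\mathcal P_\Gamma$.

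**Part (1) Changing the success probability.** Choose $\tilde q\ne q$ close to $q$, and let $\tilde z=(\tilde N,z')$ with $\tilde N\mid z'\sim{\rm Binomial}(N_+(z'),\tilde q)$. Put
$$k=\sqrt{\frac{q(1-q)}{\tilde q(1-\tilde q)}}.$$
Define a linear map $R:(u_0,u_1)\mapsto(\tilde u_0,\tilde u_1)$ by
$$\big(h-q\delta,\ h+(1-q)\delta\big)\longmapsto\big(h-\tilde qk\delta,\ h+(1-\tilde q)k\delta\big).$$
It is an isometry from $L^2({\rm Bernoulli}(q))$ to $L^2({\rm Bernoulli}(\tilde q))$ that fixes constants. Its tensor powers, restricted to symmetric functions, are isometries between the corresponding binomial spaces.

Applying the $N_+(z')$th tensor power for each $z'$ defines an isometry $U$ with $U1=1$ and
$$U\big(f(z')\,u_0^{N_+-N}u_1^N\big)=f(z')\,\tilde u_0^{N_+-\tilde N}\tilde u_1^{\tilde N}. \tag{6}$$
Since $N_+$ is bounded, $\sup_{\|f\|_\infty\le1}\|Uf-f\|_\infty\to0$ as $\tilde q\to q$.

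**Part (2) The rival.** Set $\tilde\pi=U\pi$, and give response $j$ the mean $U\mu(\theta_j)$. For $\tilde q$ close to $q$, the function $\tilde\pi$ lies in $(0,1)$, and the means lie in a compact subset of the range of $\mu$.

The new natural parameters are affine in $\tilde z$, with bounded coefficients. For Poisson responses this follows from (6), because $N_+$ is affine. In the other families, only the values at the two free atoms have changed. As in Proposition 2, the isometry gives $\Delta_2=0$.

**Part (3) The loading spaces differ.** The loading on $\tilde N$ is $\varphi(a_j,\gamma_j)$ for a continuous function $\varphi$. Consider $\theta=a+sN$, where $a$ is near $a_0$ and $g''(\mu(a))\ne0$. With $(u_0,u_1)=(\mu(a),\mu(a+s))$,
$$s=g(u_1)-g(u_0)=g'(h)\delta+\tfrac12g''(h)(1-2q)\delta^2+O(\delta^3),$$
$$\varphi=g(\tilde u_1)-g(\tilde u_0)=g'(h)k\delta+\tfrac12g''(h)(1-2\tilde q)k^2\delta^2+O(\delta^3).$$
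The skewness $(1-2q)/\sqrt{q(1-q)}$ is strictly monotone in $q$, so $(1-2\tilde q)k\ne1-2q$. Hence $\varphi=ks+c's^2+o(s^2)$ with $c'\ne0$. In particular, $\varphi$ is not a linear function of $\gamma$ on the support of $Q$.

The first column $\tilde\Gamma_1$ therefore satisfies
$$p^{-1}\|(I-\mathcal P_\Gamma)\tilde\Gamma_1\|^2\to\min_\beta\int(\varphi-\beta^\top\gamma)^2\,dQ>0.$$
Since $\|\tilde\Gamma_1\|^2=O(p)$, the result follows. ∎

### C.4 Technical lemmas

**Lemma C.1** (Reduction to the log link). *Every $\tilde M_v$ belongs to $\mathfrak g$. If $\kappa\ne0$, then also $\Pi\tilde M_v^31=\Pi v^3$ for all $v\in\mathcal A$.*

*Proof.* For $\lambda\in\mathbb R^2$, put
$$G_\lambda(u)=\int_0^u\frac{dt}{(1+\lambda_1t)(1+\lambda_2t)}=u+\sum_{k\ge2}c_ku^k .$$
Each $c_k$ is a homogeneous polynomial of degree $k-1$ in $\lambda$. In particular,
$$c_2=-(\lambda_1+\lambda_2)/2,\qquad c_3=(\lambda_1^2+\lambda_1\lambda_2+\lambda_2^2)/3.$$

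The projection $\Pi$ is bounded on $L^\infty$. By the analytic implicit function theorem, for small $v\in\mathcal A$ there is a unique small $F=F^\lambda(v)\in L^\infty\cap\mathcal A^\perp$ with $G_\lambda(v+F)\in\mathcal A$. It solves $F=-\Pi\sum_kc_k(v+F)^k$. By induction, the term $F_k^\lambda(v)$ of degree $k$ in $v$ is a homogeneous polynomial of degree $k-1$ in $\lambda$. The first two terms are
$$F_2^\lambda(v)=-c_2\Pi v^2,\qquad F_3^\lambda(v)=-c_3\Pi v^3+2c_2^2\,\Pi(v\,\Pi v^2).$$
Define $\tilde F^\lambda$ in the same way in $\tilde H$.

For $h$ near $\mu(a_0)$, take $\lambda=(1/h,\ \kappa/(1+\kappa h))$. Then $g(h+u)=g(h)+G_\lambda(u)/V(h)$. So $h+v+F^\lambda(v)=\mu(\ell)$ for some $\ell\in\mathcal A$ near $g(h)$. By Lemma B.1,
$$h+Uv+UF^\lambda(v)=\mu(\Phi(\ell)),$$
and the right side tends to $h$ in $L^\infty$ as $v\to0$. Uniqueness gives $UF^\lambda(v)=\tilde F^\lambda(Uv)$ for small $v$. Hence
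$$UF_k^\lambda(v)=\tilde F_k^\lambda(Uv)\qquad\text{for all }k\text{ and }v. \tag{7}$$

If $\kappa=0$, homogeneity gives (7) at $\lambda=(1,0)$. If $\kappa\ne0$, the ratio $\lambda_2/\lambda_1$ takes infinitely many values as $h$ varies. The homogeneous polynomial identity (7) then holds for every $\lambda$. Taking $\lambda=(1,-1)$ and $k=3$ gives $U\Pi v^3=\tilde\Pi(Uv)^3$, which is the second claim.

In both cases (7) holds at $\lambda=(1,0)$, where $G_\lambda(u)=\log(1+u)$. Summing over $k$ shows that $Ue^\ell=e^{\Psi(\ell)}$ for a local diffeomorphism $\Psi:\mathcal A\to\tilde{\mathcal A}$ at zero. Differentiating gives $U(e^\ell\mathcal A)=e^{\Psi(\ell)}\tilde{\mathcal A}$. Thus $\tilde M_ve^\ell\in e^\ell\mathcal A$ for small $\ell$. The map $\ell\mapsto\Pi(e^{-\ell}\tilde M_ve^\ell)$ is analytic on $\mathcal A$, so it vanishes identically. Since $\tilde M_v$ is self-adjoint, it belongs to $\mathfrak g$. ∎

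**Lemma C.2** (Root decomposition). *If $X\in\mathfrak g$ and $X^*$ vanishes on $\mathcal A$, then $X=0$. Moreover, $\mathfrak g=\bigoplus_\alpha\mathfrak g_\alpha$ and $\mathfrak g_0=\{M_v:v\in\mathcal A\}$.*

*Proof.* Put $\xi(\ell)=e^{-\ell}Xe^\ell$ and $\eta(\ell)=e^{-\ell}X^*e^\ell$. The definition of the adjoint gives
$$\mathbb E\big[\{\xi(\ell)-\eta(\ell')\}e^{\ell+\ell'}\big]=0.$$
Differentiate in $\ell'$ at zero, in direction $v$:
$$\mathbb E\big[\{\xi(\ell)-\eta(0)\}\,v\,e^\ell\big]=\mathbb E\big[d\eta_0(v)\,e^\ell\big].$$
The form $(u,v)\mapsto\mathbb E[uve^\ell]$ is positive definite on $\mathcal A$. So $\xi$ is determined by $\eta(0)=X^*1\in\mathcal A$ and the linear map $d\eta_0:v\mapsto X^*v-vX^*1$ of $\mathcal A$. The exponentials span a dense subspace of $H$, so $\xi$ determines $X$. This proves the first claim and shows that $\mathfrak g$ is finite-dimensional.

The conjugation $X\mapsto e^{-M_v}Xe^{M_v}$ replaces $\xi$ by $\xi(\cdot+v)$ and $\eta$ by $\eta(\cdot-v)$. It therefore preserves $\mathfrak g$, and so does its generator $T_vX=XM_v-M_vX$.

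On the complexification of $\mathfrak g$, we have $e^{isT_v}X=e^{-isM_v}Xe^{isM_v}$. This preserves the operator norm for every real $s$. Hence $T_v$ is diagonalizable with real eigenvalues. The maps $T_v$ commute and depend linearly on $v$, with $T_1=0$. Simultaneous diagonalization gives the direct sum.

For $X\in\mathfrak g_\alpha$, we have $e^{-M_\ell}Xe^{M_\ell}=e^{\alpha(\ell)}X$. Applying this to the constant function gives
$$Xe^\ell=e^{\ell(z+\alpha)}\,X1. \tag{8}$$
For $\alpha=0$, this says that $X$ is multiplication by $X1\in\mathcal A$. ∎

**Lemma C.3** (Roots are binomial directions). *If $\alpha$ is a root, then $z$ has a representation $(N,z')$ as in Definition 2 in which translation by $\alpha$ raises $N$ by one and fixes $z'$.*

*Proof.* Take $0\ne X\in\mathfrak g_\alpha$, and put $L=X1$ and $L'=X^*1$. These functions are affine, and $L\ne0$ by (8). Taking expectations in (8) and using uniqueness of Laplace transforms gives
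$$\mathbb E[L(z)f(z+\alpha)]=\mathbb E[L'(z)f(z)] \tag{9}$$
for all locally bounded Borel $f$. In particular $L'\ne0$.

Choose coordinates $z=(u,z')$ with $\alpha=(1,0)$. Write $L=cu+l(z')$ and $L'=c'u+l'(z')$, and let $\psi(s)=\mathbb E[e^{su}\mid z']$. By (9), for almost every $z'$ and all $s$,
$$(c'-ce^s)\,\psi'(s)=(le^s-l')\,\psi(s).$$
The ratio $\psi'/\psi$ is bounded on the real line, because it is a tilted mean of a bounded variable. If $c=0$, letting $s\to\infty$ gives $l=0$, so $L=0$. If $c'=0$, letting $s\to-\infty$ gives $l'=0$, so $L'=0$. Both are impossible.

We may therefore replace the coordinate $u$ by $N=L'/c'$. Write $L/c'=\rho\,(N_+(z')-N)$, with $\rho\ne0$ and $N_+$ affine. For $\psi(s)=\mathbb E[e^{sN}\mid z']$, the equation becomes
$$(1+\rho e^s)\,\psi'(s)=\rho N_+(z')\,e^s\,\psi(s).$$

If $\rho<0$, the left side vanishes at a real $s$. This forces $N_+=0$ and then $N=0$ almost surely, contrary to Assumption 2. So $\rho>0$.

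The function $\psi$ is entire, and $\psi'/\psi$ has residue $N_+(z')$ at each complex zero of $1+\rho e^s$. Hence $N_+(z')$ is a nonnegative integer. Integrating gives
$$\psi(s)=\Big(\frac{1+\rho e^s}{1+\rho}\Big)^{N_+(z')},$$
which is the binomial generating function with $q=\rho/(1+\rho)$. ∎

## D Unbounded confounders and estimation

### D.1 Proof of Proposition 6

Define the variance function $W$ of $z$ by $K''=W(K')$. We use the theorem of Morris (1982): $W$ is a polynomial of degree at most two if and only if $z$ is an affine image of a member of one of the six listed families.

**Part (1) Necessity.** By strict convexity, $c_z(t,t)>0$ for $t\ne0$. So (2) implies that $\tilde z$ is nondegenerate and that $\varphi(t)=0$ exactly when $t=0$. For fixed $t\ne0$, the analytic function $u\mapsto c_{\tilde z}(u,\varphi(t))$ has a nonvanishing derivative. Inverting it in (2) shows that $\varphi$ is analytic.

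Applying $\partial_s\partial_t$ to (2) gives
$$K''(s+t)=\varphi'(s)\varphi'(t)\,\tilde K''(\varphi(s)+\varphi(t)).$$
In particular $\varphi'$ never vanishes. Take logarithms, apply $\partial_s\partial_t$ again, and divide by the last display. With $\omega=(\log K'')''/K''=W''(K')$, we obtain
$$\omega(s+t)=\tilde\omega(\varphi(s)+\varphi(t)).$$
Up to a constant factor, $\omega$ is the curvature of the Kähler metric attached to an exponential family (see Molitor, 2013).

Comparing the derivatives in $s$ and $t$ gives $\omega'(s+t)\{\varphi'(s)-\varphi'(t)\}=0$. If $\varphi$ is nonlinear, analyticity forces $\omega'=0$. So $W$ has degree at most two.

**Part (2) Sufficiency.** Standardize $z$, so that $W(h)=1+\beta h+\delta h^2$. The function $h=K'$ solves $h'=W(h)$ with $h(0)=0$. For small $s$ and $t$,
$$h(s+t)=\frac{h(s)+h(t)+\beta h(s)h(t)}{1-\delta h(s)h(t)},$$
since both sides solve this differential equation in $s$ and agree at $s=0$. Integrating $\partial_sc_z(s,t)=h(s+t)-h(s)$ gives a classical identity (Meixner, 1934; Morris, 1982):
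$$c_z(s,t)=-\delta^{-1}\log\{1-\delta h(s)h(t)\}.$$
For $\delta=0$ the right side is read as $h(s)h(t)$.

Choose a standardized $\tilde z$ with the same $\delta$ and with $\tilde\beta\ne\beta$. Up to sign, one may take a Poisson variable if $\delta=0$ and a gamma variable with shape $1/\delta$ if $\delta>0$. If $\delta<0$, then $z$ is binomial, and one may take an asymmetric binomial variable with the same number of trials. The map $\varphi=\tilde h^{-1}\circ h$ solves (2), and $\varphi''(0)=\beta-\tilde\beta\ne0$. ∎

### D.2 Proof of Corollary 7

Each monomial of degree at most $m$ in $(x,y)$ has moments of every order, bounded uniformly over the indices. By the inequalities of Rosenthal and Markov, its sample mean deviates by more than $n^{-1/4}$ with probability $O(n^{-k})$ for every fixed $k$. There are $O(p^m)$ monomials. By the Borel–Cantelli lemma, the largest deviation is at most $n^{-1/4}$ for all large $n$, almost surely.

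The true model is feasible, so the fitted model eventually has $\Delta_m\le2n^{-1/4}+n^{-1}$. Along any subsequence on which $p$ increases strictly, the fitted models extend to a rival sequence by using the true model at the other values of $p$. Theorems 3 and 4(a) give the result. ∎
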